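# The limits of prioritizing by recency in a model of contact tracing

Claude

*Autonomous unpublished manuscript*

## Abstract

A contact tracer with a backlog needs a rule for ranking contacts. In a branching model where the infection halts before tracing begins, Meister and Kleinberg proved that the most recently exposed contact should go first. Their theorem assumes identical individuals, a constant probability of infection, and a benefit of treatment that decays exponentially. We determine how far it extends in two directions.

First we let individuals have one of $W$ roles, each with its own time-independent contact distribution, probability of infection, and benefit weight. We show that a priority ordering on (recency, role) pairs is optimal for some instance if and only if the recencies make their *first appearances* in increasing order. The instances realizing these orderings use a small discount rate. For any fixed discount rate below $\ln 2$, two roles with nearly geometric contact distributions already suffice to force every permutation of the recencies within one role.

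Second, we return to identical individuals and allow any non-increasing benefit curve. We show that tracing by recency is optimal in every instance if and only if the curve is convex.

## 1 Introduction

When an outbreak produces more contacts than a health department can follow up at once, someone has to wait. Tracing protocols settle who waits by sorting contacts into groups and ranking the groups. A good ranking has to account for indirect effects, since finding an infected person also reveals the people they exposed.

Meister and Kleinberg [7] gave a model in which the best ranking can be computed. They showed that a fixed priority ordering on types of contacts is always optimal, and in special cases they described it. In their *basic model* everyone has the same contact distribution and the same probability of infection, and contacts should be queried from most to least recently exposed. When the probability of infection decays exponentially over time, the ordering is *interleaved*: the next contact is always the most recent or the least recent one available. Results like these are useful because they constrain the ranking without requiring parameter estimates.

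One of the motivating examples in [7] compares a grocery clerk with a writer who works from home. Such differences in *role* are covered only by the general model of [7], for which no structure theorem is given. One might hope that the earlier theorems hold within each role, so that a protocol only has to merge one sorted list per role. Should writers at least be ranked by recency among themselves? Failing that, is their order interleaved? And does ranking by recency depend on the assumption that the benefit of treatment decays exponentially?

In this work we answer these questions. With time-independent roles and exponential benefit, exactly one constraint on the ordering holds across all instances: the best role at each recency outranks every role at all larger recencies. We construct instances, with slow discounting, that realize every ordering satisfying this constraint. In particular, with two roles, the recencies of one role can appear in any order. A second construction obtains this last conclusion at every fixed discount rate below $\ln 2$. Exponential decay matters much less. In the basic model, a non-increasing benefit curve makes recency optimal in all instances precisely when the curve is convex.

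**Paper Organization.** Section 1.1 covers earlier work. Section 2 gives an example in which ranking writers by recency is very costly. Section 3 defines the model and Section 4 states the results. Section 5 proves the constraint on optimal orderings, and Sections 6 and 7 give the two constructions. Section 8 treats general benefit curves, and Section 9 lists open questions.

### 1.1 Further Related Work

The closest work is [7]. Its Theorem 5.1, on recency, is the one-role case of our Theorem 5.1 and the exponential case of our Theorem 8.1. A later paper by the same authors compares tracing policies while the infection continues to spread [8]. Choo et al. [2] apply index policies to disease testing on a known network and compute the indices efficiently on forests. We know of no earlier characterization of the orderings that can be optimal in the model of [7] with several roles, or of the benefit curves for which recency is optimal.

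The optimality of index policies for branching bandits is due to Weiss [10]. We use a product formula for the optimal value that goes back to Whittle [11] and was developed for branching bandits by Keller and Oldale [6]. Lemma 5.2 is this known result in our notation. We include its short proof because we need the equality case.

The general index theorem requires exponential discounting [4, Chapter 3], so Section 8 takes a different route. Its approach is in the spirit of conservation laws for scheduling, as developed by Bertsimas and Niño-Mora [1]. In ordinary queues, where serving a customer reveals no new ones, the link between convexity and last-come-first-served is classical [3, 5, 9]. The additional difficulty here is that the choice of query determines which contacts become available.

## 2 Example

Suppose every exposure leads to infection, and each person is a clerk or a writer with equal probability. The infection spreads for $T\ge4$ days. A clerk meets one new contact every day. A writer meets one new contact on a given day with probability $1/T$, and otherwise meets nobody. A person exposed $h$ days before the spread ends has *recency* $h$. Querying that person on step $t\ge0$ earns $2^{-(h+t)}$ and reveals the contacts they met after being exposed.

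Let $\ell=\lceil\log_2T\rceil$. The tracer starts with $\ell$ writers of recency $\ell$ and one writer of recency $T$. Under any priority ordering that ranks writers by recency, the expected benefit has three parts.

- The recent writers themselves contribute at most $2\cdot2^{-\ell}\le2/T$.
- Each recent writer has a contact with probability at most $\ell/T$. If the writer is queried on step $t$, their descendants earn at most $2^{-t}$ in total. These descendants therefore contribute at most $2\ell/T$.
- The writer of recency $T$ waits until step $\ell$ or later, so they and their descendants contribute at most $2/T$.

The total is at most $(2\ell+4)/T$.

Now query the writer of recency $T$ first. With probability $1-(1-\frac1{2T})^{T-1}\ge\frac14$, this reveals a clerk of recency at least $1$. That clerk has a contact of recency $0$, who can be queried on step $2$ for benefit $1/4$. The expected benefit is at least $1/16$.

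So ranking by recency within a role can lose a factor of $\Omega(T/\log T)$. This raises the question of what structure, if any, an optimal ranking must have.

## 3 Model

We use the two-phase model of [7]. An infection spreads on steps $-T,\dots,0$ and then halts, after which a single tracer investigates.

**Types.** Each individual, or *node*, has an observable *type* $(h,w)$, consisting of a recency $h\in\{0,\dots,T\}$ and a role $w\in\{1,\dots,W\}$. Role $w$ has four parameters:

- a contact distribution $D_w$ on $\{0,1,2,\dots\}$, with generating function $f_w$;
- a probability of infection $p_w\in(0,1]$;
- a benefit weight $b_w\in(0,1]$;
- a population share $\pi_w>0$, where $\sum_w\pi_w=1$.

An exposed node of type $(h,w)$ is infected with probability $p_w$. If it is infected, then for each $j<h$ it has $Z_j\sim D_w$ exposed children of recency $j$, whose roles are drawn from $\pi$. All of these random choices are independent.

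**Tracing.** The *frontier* starts as a finite set of exposed nodes. On each step $t=0,1,\dots$, until the frontier is empty, the tracer queries one frontier node and removes it. If a queried node of type $(h,w)$ is infected, the tracer earns $b_we^{-\beta(h+t)}$ and the node's children join the frontier. Here $\beta>0$ is the discount rate. An uninfected node yields no benefit and no children. A policy may be adaptive and randomized, and it is optimal if it maximizes the expected total benefit.

We call this the *role model*. It is a special case of the general model of [7]. With $W=1$ and $b_1=1$ it is their basic model.

**Orderings.** A priority ordering $\sigma$ lists all the types, and its policy always queries a frontier node whose type is listed earliest. We call $\sigma$ *optimal* if this policy is optimal from every initial frontier.

## 4 Overview of results

### 4.1 Role Model

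The structure that survives the introduction of roles is the following.

**Definition (Recency-led ordering).** An ordering is *recency-led* if, for each $h<T$, the first type of recency $h$ appears before the first type of recency $h+1$.

**Theorem 5.1.** *In the role model, every optimal ordering is recency-led.*

With one role, the only recency-led ordering is $0,1,\dots,T$. In general there are
$$\frac{(W(T+1))!}{(T+1)!}$$
recency-led orderings, since by symmetry all orders of first appearance are equally common.

### 4.2 Slow Discounting

Our main result is that each of these orderings occurs, so the conclusion of Theorem 5.1 cannot be strengthened.

**Theorem 6.1.** *Fix $T,W\ge1$, shares $\pi$, and $p\in(0,1]$. There is $\beta_0>0$ such that the following hold for every $0<\beta\le\beta_0$ and every recency-led ordering $\sigma$.*

1. *There is an instance with all $p_w=p$ and all $D_w$ finitely supported in which $\sigma$ is the only optimal ordering.*
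2. *If $\sigma$ begins with the $W$ types of recency $0$, there is also such an instance with all $b_w=1$, in which $\sigma$ is the only optimal ordering up to permuting those $W$ types.*

In the second part, the roles differ only in their contact distributions and shares. The types of recency $0$ are then interchangeable, so the tie among them is unavoidable.

### 4.3 Fixed Discounting

The instances in Theorem 6.1 have a discount rate that shrinks with $T$, and contact distributions spread over many scales. Neither feature is needed to produce an arbitrary order within one role.

**Theorem 7.1.** *Fix $0<\beta<\ln2$. Consider two roles with equal shares. Clerks (role 1) have $p_1=b_1=1$ and a geometric contact distribution $D_1$ with mean $2(e^\beta-1)$. Writers (role 2) have $p_2=2-e^\beta$ and $b_2=1/(1+e^{-\beta})$.*

*For every $T\ge1$, every permutation $(h_0,\dots,h_T)$ of $\{0,\dots,T\}$, and every $\delta>0$, there is a distribution $D_2$ within total variation distance $\delta$ of $D_1$ for which the only optimal ordering is*
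$$(0,1),(1,1),\dots,(T,1),\ (h_0,2),(h_1,2),\dots,(h_T,2).$$

Only $2^T$ of the $(T+1)!$ permutations are interleaved. So the interleaving property of [7] does not carry over to the individual roles, and no weaker restriction on permutations does either.

### 4.4 General Benefit Curves

Finally we return to the basic model and replace $e^{-\beta(h+t)}$ by $B(h+t)$.

**Theorem 8.1.** *Let $B:\{0,1,\dots\}\to[0,1]$ be non-increasing. In the basic model with benefit $B(h+t)$, the following are equivalent.*

1. *The ordering $0,1,\dots,T$ is optimal for every $T$, $p$, and $D$.*
2. *Some priority ordering is optimal for every $T$, $p$, and $D$, where the ordering may depend on these parameters.*
3. *$B$ is convex.*

For example, recency is optimal for $B(k)=1/(1+k)$, for a linear decline to zero, and for every mixture of exponentials. The tracer does not need to know which convex curve applies.

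### 4.5 Summary of techniques

Both constructions run the index computation backward. We prescribe the indices and then solve for contact distributions that produce them. The obstacle is that each role has a single distribution, used on every day, which must control $T$ different indices.

For Theorem 6.1 we overcome this by separating scales. Each distribution has $T$ nonzero atoms, arranged so that only the $h$th atom has a significant effect at recency $h$. Brouwer's theorem removes the remaining error. For Theorem 7.1 we find an exactly solvable instance in which writers of all recencies tie, and we show that the tie can be broken in every direction. For Theorem 8.1 we use a renewal identity in place of indices.

## 5 Role Model

Throughout Sections 5–7, write $x=e^{-\beta}$ and $\varepsilon=1-x$. Let $r_{h,w}=p_wb_wx^h$ be the expected benefit of querying type $(h,w)$ on step $0$.

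### 5.1 Defining the indices

By induction on $h$, define functions $m_{h,w}$ and $\varphi_{h,w}$ on $[0,1]$, and an *index* $G_{h,w}$, by
$$m_{h,w}(s)=1+\frac{xp_w}{\varepsilon}\Bigg[1-\prod_{j<h}f_w\Big(\sum_v\pi_v\varphi_{j,v}(s)\Big)\Bigg],\tag{1}$$
$$\int_{G_{h,w}}^1m_{h,w}(s)\,ds=1-r_{h,w},\tag{2}$$
$$\varphi_{h,w}(s)=1-\varepsilon\,m_{h,w}(s)\,\mathbf 1[s<G_{h,w}].\tag{3}$$
Inductively $1\le m_{h,w}\le1/\varepsilon$. Hence (2) has a unique solution $G_{h,w}\in(0,1]$, and $0\le\varphi_{h,w}\le1$. One can think of $m_{h,w}(s)$ as the expected discounted time spent querying a node and then pursuing its descendants of index above $s$.

**Lemma 5.2** (after [6, 10, 11]). *An ordering is optimal if and only if it lists the types by non-increasing index.*

*Proof.* For a frontier $S$, viewed as a multiset of types, let
$$U(S)=\frac1\varepsilon\int_0^1\Big(1-\prod_{k\in S}\varphi_k(s)\Big)ds.$$
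Suppose a node of type $i$ is queried. Let $\Phi(s)$ be the product of $\varphi_k(s)$ over the other nodes of $S$, and let $S'$ be the next frontier. By (1), the expected product of $\varphi_k(s)$ over the newly revealed children is $(1-\varepsilon m_i(s))/x$. Therefore
$$\begin{aligned}U(S)-r_i-x\,\mathbb E[U(S')]&=1-r_i+\frac1\varepsilon\int_0^1\Phi\,(1-\varepsilon m_i-\varphi_i)\,ds\\&=1-r_i-\int_{G_i}^1\Phi\,m_i\,ds\\&=\int_{G_i}^1(1-\Phi)\,m_i\,ds,\end{aligned}$$
using (3) and then (2). Call this quantity the *regret* of the query. It is non-negative. Since $\varphi_k(s)<1$ exactly when $s<G_k$, it vanishes exactly when no node of $S$ has index above $G_i$.

The function $U$ is bounded and $U(\emptyset)=0$. Summing over steps shows that any policy started from $S$ has expected benefit $U(S)$ minus its expected discounted regret. An ordering by non-increasing index has no regret, so it is optimal. An ordering that lists $i$ before $k$ with $G_i<G_k$ has positive regret from the frontier $\{i,k\}$. ∎

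**Checking a guess.** Suppose we assign a *trial index* in $(0,1]$ to each type, and define $m$ and $\varphi$ from (1) and (3) using the trial indices. If (2) holds for every type, then the trial indices are the true ones. This follows by induction on $h$, because $m_{h,w}$ depends only on the indices at smaller recencies and (2) has a unique solution. Both constructions use this observation.

### 5.2 Analyzing the indices

*Proof of Theorem 5.1.* Let $M_h=\max_vG_{h,v}$, and fix $h<T$ and a role $w$. For $s\ge M_h$, every $\varphi_{h,v}(s)$ equals $1$, so $m_{h+1,w}(s)=m_{h,w}(s)$. Hence
$$\int_{M_h}^1m_{h+1,w}\,ds\le\int_{G_{h,w}}^1m_{h,w}\,ds=1-r_{h,w}<1-r_{h+1,w}.$$
By (2), this gives $G_{h+1,w}<M_h$. Thus $M_0>M_1>\dots>M_T$, and Lemma 5.2 finishes the proof. ∎

## 6 Slow Discounting

Fix $T,W,\pi,p$ and a recency-led ordering $\sigma$, and set all $p_w=p$.

### 6.1 Defining the instance

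**Scales.** Let $R$ be large. Set $Q_{-1}=1$ and $Q_k=R^{2(T-k)+2}Q_{k-1}$ for $0\le k\le T$. These scales grow quickly, but at a decreasing rate:
$$\frac{Q_k}{Q_{k-1}}\ge R^2\quad(0\le k\le T),\qquad\frac{Q_k}{Q_{k-1}}\le\frac1{R^2}\cdot\frac{Q_h}{Q_{h-1}}\quad(0\le h<k\le T).\tag{4}$$
Let $\beta_0=1/Q_T$ and take any $\beta\le\beta_0$, so that $\varepsilon\le1/Q_T$.

Asymptotic notation in this section refers to $R\to\infty$ with $T,W,\pi,p$ fixed. All estimates are uniform in the remaining quantities, including $\beta$ and $\sigma$.

**Trial indices.** Let $a_h=1/Q_0-1/Q_h$, so that $0=a_0<a_1<\dots<a_T<1/Q_0$. Choose numbers $\gamma_{h,w}\in[0,1/Q_0)$ that increase strictly along $\sigma$, with the first type of each recency $h$ receiving $a_h$. This is possible because $\sigma$ is recency-led. For part 2 of the theorem, instead give every type of recency $0$ the value $0$. In both cases,
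$$a_h\le\gamma_{h,w}<\frac1{Q_0}=a_h+\frac1{Q_h}.\tag{5}$$
The trial index of $(h,w)$ is $p(1-\varepsilon\gamma_{h,w})$. We set $b_w=1-\varepsilon\gamma_{0,w}$, which equals $1$ in part 2.

**Contact distributions.** The unknowns are numbers $z_{k,w}\in[\frac12,2]$, one for each $0\le k<T$ and each role $w$. For each such $k$, the distribution $D_w$ places mass $\varepsilon z_{k,w}Q_k/p$ on
$$N_k=\Big\lceil\frac{R}{\varepsilon Q_{k-1}}\Big\rceil\le\frac{2R}{\varepsilon Q_{k-1}}.$$
The remaining mass is placed on $0$. The nonzero atoms have total mass $O(Q_{T-1}/Q_T)=o(1)$, so $D_w$ is a probability distribution for large $R$.

**The equations to solve.** Define $m_{h,w}$ from the trial indices. We regard it as a function of $u\in[0,1/Q_0]$ through the substitution $s=p(1-\varepsilon u)$. Put
$$n_j(u)=\sum_v\pi_v\,m_{j,v}(u)\,\mathbf 1[u>\gamma_{j,v}].$$
Then (1) reads
$$m_{h,w}(u)=1+\frac{xp}{\varepsilon}\Big[1-\prod_{j<h}f_w\big(1-\varepsilon n_j(u)\big)\Big].\tag{6}$$
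No trial index exceeds $p$, so $m_{h,w}=1$ for $s\ge p$. Equation (2) therefore becomes
$$E_{h,w}(z):=\int_0^{\gamma_{h,w}}m_{h,w}(u)\,du=\frac{1-b_wx^h}{\varepsilon}.\tag{7}$$

### 6.2 Analyzing the instance

The point of the scales is that the contacts of recency $h$ act almost entirely through the single unknown $z_{h,w}$.

**Lemma 6.2.** *For $0\le h\le T$ and every role $w$:*

*(a) $m_{h,w}(u)=O(Q_{h-1})$ for all $u$, and $m_{h,w}(u)=\Omega(Q_{h-1})$ for $u>a_h$.*

*(b) If $h<T$, then $m_{h+1,w}(u)-m_{h,w}(u)$ equals $0$ for $u\le a_h$, and equals $(z_{h,w}+o(1))\,Q_h$ for $u>a_h$.*

We first deduce the theorem and then prove the lemma.

*Proof of Theorem 6.1.* Equation (7) holds for $h=0$ by the choice of $b_w$. So it suffices to find $z$ such that
$$E_{h+1,w}(z)-E_{h,w}(z)=b_wx^h\qquad\text{for all }h<T\text{ and all }w.\tag{8}$$
The left side equals
$$\int_0^{\gamma_{h+1,w}}(m_{h+1,w}-m_{h,w})\,du+\int_{\gamma_{h,w}}^{\gamma_{h+1,w}}m_{h,w}\,du,$$
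where the second integral is signed.

By (5), the difference $\gamma_{h+1,w}-a_h$ lies between $1/Q_h-1/Q_{h+1}$ and $1/Q_h$. By Lemma 6.2(b), the first integral is therefore $z_{h,w}+o(1)$. Both endpoints of the second integral lie in $[a_h,a_h+1/Q_h]$. By Lemma 6.2(a), its absolute value is $O(Q_{h-1}/Q_h)=o(1)$. Finally, $b_wx^h=1-o(1)$.

It follows that the continuous map
$$z_{h,w}\ \longmapsto\ z_{h,w}+b_wx^h-\big(E_{h+1,w}(z)-E_{h,w}(z)\big)$$
has every coordinate equal to $1+o(1)$, uniformly on $[\frac12,2]^{TW}$. For large $R$ it maps this cube into itself. By Brouwer's theorem it has a fixed point, and that point solves (8).

For this choice of $z$, the trial indices are the true indices. They decrease strictly along $\sigma$, apart from the tie at recency $0$ in part 2. Lemma 5.2 now gives both parts. ∎

*Proof of Lemma 6.2.* Part (a) holds for $h=0$, since $m_{0,w}=1=Q_{-1}$. Parts (a) and (b) for $h$ imply (a) for $h+1$, since $a_{h+1}>a_h$ and $z_{h,w}\in[\frac12,2]$. It remains to derive (b) from (a) for the same $h$.

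By (6),
$$m_{h+1,w}(u)-m_{h,w}(u)=\Big(x\prod_{j<h}f_w(1-\varepsilon n_j(u))\Big)\sum_{k=0}^{T-1}z_{k,w}Q_k\Big(1-(1-\varepsilon n_h(u))^{N_k}\Big).$$
The factor in front of the sum is $1-o(1)$, because $x=1-o(1)$ and $f_w\ge D_w(0)=1-o(1)$ on $[0,1]$. If $u\le a_h$, then $n_h(u)=0$ and the sum vanishes.

Suppose $u>a_h$. Some role $v$ has $\gamma_{h,v}=a_h$, so (a) gives $n_h(u)=\Theta(Q_{h-1})$. We split the sum into three parts.

- The terms with $k<h$ total $O(Q_{h-1})=o(Q_h)$.
- For $k=h$, we have $\varepsilon n_h(u)N_h=\Omega(R)$. This term is $(1-o(1))\,z_{h,w}Q_h$.
- For $k>h$, we use $1-(1-y)^N\le Ny$. By (4), the term is $O(RQ_{h-1}Q_k/Q_{k-1})=O(Q_h/R)$.

Adding the three parts proves (b). ∎

## 7 Fixed Discounting

We now take the parameters of Theorem 7.1, so that $\frac12<x<1$. The generating function of $D_1$ is
$$f(z)=\frac{x}{x+2\varepsilon(1-z)}.$$

### 7.1 An instance where all writers tie

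A writer exposed one day earlier is worth less to treat but has had one more day of contacts. With the right parameters, these two effects cancel exactly at every recency. Define
$$\lambda=p_2b_2=\frac{2x-1}{x(1+x)},\qquad y_h=\varepsilon+x^{h+1},\qquad C_h=\frac{x^h}{y_h},\qquad g_h=\lambda+\frac{y_hy_{h+1}}{x(1+x)}.$$
Then $y_0=C_0=g_0=1$ and $y_{h+1}=xy_h+\varepsilon^2$. Direct calculation gives
$$1-xC_h=\frac{\varepsilon}{y_h},\qquad C_h-C_{h+1}=\frac{\varepsilon^2x^h}{y_hy_{h+1}},\qquad g_h-g_{h+1}=\varepsilon x^hy_{h+1}.\tag{9}$$
In particular, $g_0>g_1>\dots>g_T>\lambda>0$. The points $\xi_h=(1+xC_h)/2$ are distinct and less than $1$, and
$$f(\xi_h)=\frac{x}{x+\varepsilon^2/y_h}=\frac{xy_h}{y_{h+1}}=\frac{C_{h+1}}{C_h}.\tag{10}$$

**Lemma 7.2.** *If $D_2=D_1$, then $G_{h,1}=g_h$ and $G_{h,2}=\lambda$ for every $h$.*

*Proof.* Use these numbers as trial indices, and consider $s\ge\lambda$. Then $\varphi_{j,2}(s)=1$ for all $j$.

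We claim that the product in (1) equals $C_h$ whenever $s<g_j$ for all $j<h$. This is clear for $h=0$. If it holds for $h$ and also $s<g_h$, then $\varphi_{h,1}(s)=xC_h$. The next factor of the product is then $f(\xi_h)$, and (10) gives the claim for $h+1$. If instead $s\ge g_h$, the next factor is $1$, so $m_{h+1,w}(s)=m_{h,w}(s)$ for both roles.

Equation (2) holds at $h=0$ for both roles, since $r_{0,1}=g_0$ and $r_{0,2}=\lambda$. We check that its two sides increase by the same amount from $h$ to $h+1$.

For clerks, $m_{h+1,1}=(1-xC_{h+1})/\varepsilon=1/y_{h+1}$ on $[g_{h+1},g_h)$. By (9), the left side of (2) increases by
$$\frac{g_h-g_{h+1}}{y_{h+1}}=\varepsilon x^h=r_{h,1}-r_{h+1,1}.$$
For writers, it increases by
$$\frac{xp_2}{\varepsilon}(C_h-C_{h+1})(g_h-\lambda)=\frac{p_2\,\varepsilon x^h}{1+x}=r_{h,2}-r_{h+1,2}.$$
So (2) holds for every type. ∎

### 7.2 Breaking the tie

*Proof of Theorem 7.1.* For $\theta=(\theta_0,\dots,\theta_{T-1})\in\mathbb R^T$, let $q_\theta$ be the polynomial of degree at most $T$ with $q_\theta(1)=0$ and $q_\theta(\xi_j)=\theta_j$ for $j<T$. Set $f_2=f+q_\theta$. Every coefficient of $f$ is positive, so for small $\theta$ the function $f_2$ generates a probability distribution $D_2$. This distribution tends to $D_1$ in total variation as $\theta\to0$.

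Give clerks the trial indices $g_h$. Give writers the trial indices $\lambda_0=\lambda$ and $\Lambda=(\lambda_1,\dots,\lambda_T)\in(0,g_T)^T$. Equation (2) still holds for the clerks, since it involves only values $s\ge g_T$, where every $\varphi_{j,2}(s)$ equals $1$. It also holds for type $(0,2)$. The remaining equations are
$$F_h(\theta,\Lambda):=\int_{\lambda_h}^1m_{h,2}(s)\,ds-(1-r_{h,2})=0,\qquad1\le h\le T.$$

Each $m_{h,2}$ is a step function of $s$. Its value is a smooth function of $\theta$ near $0$, determined by the set of types whose trial index exceeds $s$. Hence $F$ and $\partial F/\partial\theta$ are jointly continuous in $(\theta,\Lambda)$.

Let $\Lambda^*=(\lambda,\dots,\lambda)$. Lemma 7.2 gives $F(0,\Lambda^*)=0$. At $\Lambda=\Lambda^*$ and for $s\ge\lambda$,
$$m_{h,2}(s)=1+\frac{xp_2}{\varepsilon}\Big[1-\prod_{j<h:\ g_j>s}\big(f(\xi_j)+\theta_j\big)\Big].$$
So $F_h(\cdot,\Lambda^*)$ depends only on $\theta_0,\dots,\theta_{h-1}$, and
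$$\frac{\partial F_h}{\partial\theta_{h-1}}(0,\Lambda^*)=-\frac{xp_2}{\varepsilon}\,C_{h-1}\,(g_{h-1}-\lambda)\ne0.$$
The Jacobian in $\theta$ is therefore triangular and invertible.

We apply the implicit function theorem, in its standard form that requires only continuity in the parameter $\Lambda$. For every $\Lambda$ near $\Lambda^*$ it gives a solution $\theta(\Lambda)$ of $F=0$, with $\theta(\Lambda)\to0$ as $\Lambda\to\Lambda^*$.

Choose $\Lambda$ with $\lambda_{h_0}>\lambda_{h_1}>\dots>\lambda_{h_T}$, close enough to $\Lambda^*$ that $D_2$ is a distribution within $\delta$ of $D_1$. The trial indices are then the true ones, and Lemma 5.2 gives the stated ordering. ∎

## 8 General Benefit Curves

In this section there is one role, with contact distribution $D$ and probability of infection $p$. Querying an infected node of recency $h$ on step $t$ earns $B(h+t)$.

Fix an initial frontier, and run all policies on the same realization of infections and contacts. Every policy eventually queries the same nodes. Let $\tau$ be their number, which is finite. Let $h_t$ be the recency of the node queried on step $t$. A frontier node is infected with probability $p$ given the history, so the expected benefit is
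$$p\,\mathbb E\sum_{t<\tau}B(h_t+t).\tag{11}$$

### 8.1 Counting recent queries

Let $K_j(n)$ be the number of nodes of recency at most $j$ queried on steps $0,\dots,n$.

**Lemma 8.2.** *For all $j,n\ge0$, querying in order of recency maximizes $\mathbb E[K_j(n)]$ over all policies.*

*Proof.* Fix $j$. Call a node *new* if its recency is at most $j$, and *old* otherwise. Call a policy *eager* if it queries a new node whenever the frontier contains one. Querying by recency is eager. We show that all eager policies perform equally well, and that no other policy does better.

*All eager policies tie.* The run of an eager policy splits into blocks. The initial block consists of the new nodes in the initial frontier and their descendants. Its length $L_0\ge0$ does not depend on the policy. Each later block consists of one old node, followed by its new children and their descendants.

Every old node is infected with probability $p$. If infected, it has an independent $D$-distributed number of children at each recency $0,\dots,j$, whatever its own recency is. So, given the history when a block starts, its length $L\ge1$ has a fixed distribution that does not depend on which old node was chosen.

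Let $\rho(s)$ be the probability that an old node is queried on step $s$. Each step $t<\tau$ lies in exactly one block, so
$$\Pr[\tau>t]=\Pr[L_0>t]+\sum_{s=0}^t\rho(s)\Pr[L>t-s].$$
The coefficient of $\rho(t)$ is $\Pr[L>0]=1$. These equations therefore determine $\rho(0),\rho(1),\dots$ from quantities that do not depend on the policy. Hence
$$\mathbb E[K_j(n)]=\sum_{t=0}^n\big(\Pr[\tau>t]-\rho(t)\big)$$
is the same for all eager policies.

*No policy beats the eager ones.* Take any policy $\mathcal P$ and fix its random choices. Let $\mathcal P'$ be an eager policy that queries the old nodes in the same order as $\mathcal P$.

To see that $\mathcal P'$ can be implemented, suppose it has queried the first $i$ old nodes of $\mathcal P$ and has no new node in its frontier. Consider the nodes that $\mathcal P$ queries before its next old node. Each is one of those $i$ old nodes, a new node from the initial frontier, or a new child of a node that $\mathcal P$ queried earlier. By induction along the run of $\mathcal P$, the policy $\mathcal P'$ has queried all of them. It can therefore reconstruct the history of $\mathcal P$ and identify the next old node, if there is one. That node lies in its own frontier.

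Now suppose $\mathcal P$ queries $i$ old nodes on steps $0,\dots,n$. Both policies make $\min(n+1,\tau)$ queries on these steps. If $\mathcal P'$ queries at most $i$ old nodes on them, it queries at least as many new nodes as $\mathcal P$. Otherwise $\mathcal P'$ reaches old node number $i+1$ by step $n$. By the previous paragraph, it has then already queried every node that $\mathcal P$ queries on steps $0,\dots,n$. In both cases, $K_j(n)$ is at least as large under $\mathcal P'$ as under $\mathcal P$. ∎

### 8.2 Characterizing the benefit curves

*Proof of Theorem 8.1.* Write $c(k)=B(k)-2B(k+1)+B(k+2)$, so that $B$ is convex exactly when $c\ge0$. Let $B(\infty)=\lim_kB(k)$. Statement 1 clearly implies statement 2.

*3 implies 1.* Telescoping twice gives
$$B(h+t)=B(\infty)+\sum_{j\ge h}\sum_{n\ge t}c(j+n).$$
All terms are non-negative, so (11) equals
$$p\,\mathbb E[B(\infty)\,\tau]+p\sum_{j,n\ge0}c(j+n)\,\mathbb E[K_j(n)].$$
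The first term does not depend on the policy. By Lemma 8.2, querying by recency maximizes all the other terms at once.

*2 implies 3.* Suppose $c(k)<0$ for some $k$. Take $T=k+1$ and let $D$ be concentrated at $0$.

First consider a frontier with one node of recency $k$ and one of recency $k+1$. Querying the more recent node first earns $p(B(k)+B(k+2))$, which is less than the $2pB(k+1)$ earned by the other order. So an optimal ordering must rank $k+1$ before $k$.

The differences $B(l)-B(l+1)$ tend to $0$, and the difference at $l=k+1$ is positive because $c(k)<0$. Hence $c(l)>0$ for some $l>k$. Consider a frontier with one node of recency $k$ and $l-k+1$ nodes of recency $k+1$. An ordering that ranks $k+1$ before $k$ earns $2pB(l+1)$ from its last two queries. Swapping those two queries earns $p(B(l)+B(l+2))$, which is larger. So no ordering is optimal. ∎

## 9 Discussion

The two assumptions we examined play very different parts in the recency theorem of [7]. Exponential decay can be relaxed to convexity, and no further among non-increasing curves. The assumption that everyone behaves alike is essential. In the role model, the only constraint on the ordering that holds across all instances is the order of first appearances.

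Several questions remain. Theorem 6.1 needs a very small discount rate. Theorem 7.1 needs $\beta<\ln2$ and roles that differ in probability of infection and benefit weight. We do not know exactly which orderings occur at a fixed $\beta$, particularly when roles differ only in their contact distributions.

Both constructions also concern exact optimality, and the gaps between the indices they control are small. Section 2 shows that ranking by recency within each role can be far from optimal, but some other simple family of orderings may always come close. Finally, it would be useful to know how much tracing by recency can lose in the basic model when the benefit curve is not convex, for example when treatment works only within a fixed window.
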